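# Weakening the Constraint Qualification of the Homotopy Method for Multiobjective Programming beyond the Error Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We construct a probability-one homotopy for multiobjective programming problems with twice continuously differentiable data. The feasible set is assumed to be bounded and to satisfy a normal cone condition relative to a feasible starting point. Neither the Slater condition nor the Mangasarian-Fromovitz constraint qualification is needed: a local error bound for the constraints gives a bounded primal-dual path whose limit points solve the Karush-Kuhn-Tucker (KKT) system. KKT limit points are also obtained under a strictly weaker qualification, which covers analytic constraints with the cone-continuity property, provided the starting point lies in a dense subset of the feasible set that contains all strictly feasible points. Two of the results cannot be improved by any method. Under the classical normal cone condition, the error bound is necessary for a uniform multiplier bound. For convex constraints, Guignard's qualification is necessary and sufficient for reaching KKT points with every objective. The path may violate the constraints, but by no more than a prescribed tolerance.

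**Keywords:** Multiobjective Programming Problem; Homotopy Method; KKT Condition; Constraint Qualification; Error Bound

## 1. Introduction

Throughout, $\|\cdot\|$ is the Euclidean norm, $E$ is the identity matrix, and $\mathbb R^n_+$ and $\mathbb R^n_{++}$ are the nonnegative and positive orthants. The symbol $\nabla$ denotes the gradient of a function or the Jacobian of a map. We study the multiobjective programming problem (MOP)

$$\min f(x)\quad\text{s.t.}\quad g(x)\leqq 0,\ h(x)=0,$$

where $f:\mathbb R^n\to\mathbb R^p$, $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^s$ are of class $C^2$. Write $c=(g,h)$ and $c^+=(\max\{g,0\},h)$, and let

$$X=\{x: g(x)\leqq0,\ h(x)=0\},\qquad \Omega=\{x: g(x)<0,\ h(x)=0\},$$

$$\Lambda^{++}=\Big\{\lambda\in\mathbb R^p_{++}:\sum_i\lambda_i=1\Big\},\qquad I(x)=\{i:g_i(x)=0\}.$$

For $x\in X$ put

$$Y(x)=\{(u,v)\in\mathbb R^m_+\times\mathbb R^s: u_i=0\text{ for }i\notin I(x)\},\qquad K(x)=\nabla c(x)^{\mathrm T}Y(x).$$

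We call $x$ a KKT point with weight $\lambda\in\mathbb R^p_+\setminus\{0\}$ if, for some $y$,

$$\nabla f(x)^{\mathrm T}\lambda+\nabla c(x)^{\mathrm T}y=0,\qquad x\in X,\quad y\in Y(x).\tag{1}$$

The Fréchet normal cone $\hat N_X(x)$ consists of the vectors $\xi$ with $\langle\xi,x'-x\rangle\le o(\|x'-x\|)$ for $x'\in X$. Guignard's constraint qualification is the equality $K(x)=\hat N_X(x)$.

Probability-one homotopies originate with Kellogg, Li and Yorke (Ref. [3]) and Chow, Mallet-Paret and Yorke (Ref. [4]); see Ref. [5] for their theory in nonlinear programming. In 1996, Lin, Li and Yu (Ref. [6]) applied the combined homotopy interior point method to nonconvex programs. In 2003, Lin, Zhu and Sheng (Ref. [7]) treated convex multiobjective programs.

In 2008, Song and Yao (Ref. [2]) treated (MOP) under the linear independence constraint qualification (LICQ). Their homotopy includes the equations $h(x)=0$ and $u_ig_i(x)=\mu u_i^0g_i(x^0)$, which keep the path in $\Omega$. Yao and Song (Ref. [1]) then used the following assumptions, in which we read their $\overline\Omega$ as the feasible set $X$:

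(A1) $\Omega$ is nonempty (Slater condition) and $X$ is bounded;

(A2′) the Mangasarian-Fromovitz constraint qualification (MFCQ) holds on $X$;

(A3) (normal cone condition) $(x+\hat N_X(x))\cap X=\{x\}$ for every $x\in X$.

**Theorem 1.1** (Ref. [1]) *Under* (A1), (A2′) *and* (A3), *the homotopy of Ref.* [2] *has, from almost every initial point, a bounded smooth zero curve whose limit set as $\mu\to0$ is nonempty and consists of solutions of* (1).

Other work relaxes (A3) or the choice of starting point, through the weak normal cone condition (Ref. [8]), quasinormal cone conditions (Ref. [9]) or constraint shifting (Ref. [10]). The recent theorem of Ogunleye *et al.* (Ref. [11]) imposes the normal cone condition only relative to the starting point, and assumes LICQ. To our knowledge, all theorems of this kind for nonconvex feasible sets require linear or positive linear independence of the active gradients. This excludes redundant equations and feasible sets with cusps.

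A much weaker requirement is the *error bound* at $\bar x\in X$: for some $\kappa>0$ and all $x$ near $\bar x$,

$$\operatorname{dist}(x,X)\le\kappa\,\nu(x),\qquad\text{where }\nu(x)=\|c^+(x)\|_4.\tag{2}$$

The choice of norm is immaterial. The error bound holds for linear constraints, under MFCQ (Ref. [12]), under the constant rank and constant positive linear dependence conditions (Ref. [13]), and under quasinormality (Ref. [14]). Qualifications of this strength are familiar for penalty and augmented Lagrangian iterations (Refs. [15-17]). The closest result is that of Andreani, Haeser, Prado and Secchin (Ref. [17]), who show that the error bound characterizes boundedness of augmented Lagrangian multipliers. Those results concern sequences and do not provide a homotopy path.

Theorem 1.1 is false if MFCQ is simply replaced by (2). Take $n=p=1$, $f(x)=x$ and $g(x)=(x^2-1,-x^2)$. Then (A1), (A3) and (2) hold, and the only KKT point is $-1$. No path in $\Omega=(-1,0)\cup(0,1)$ that starts at $x^0>0$ can approach it. A path that leaves $X$ faces other obstacles: it may end at an infeasible stationary point of the constraint violation, or return to $\mu=1$ at an infeasible point.

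In this paper we construct an explicit homotopy in $n+1$ unknowns that avoids both obstacles. It needs the radius of some ball containing $X$, but no error bound constant and no threshold for a penalty parameter. Section 2 proves existence, boundedness and convergence of its path under assumptions weaker than each of (A1), (A2′) and (A3). It then determines how far the constraint qualification is necessary.

## 2. Main Results

Define

$$P(x)=\nu(x)^4,\qquad r(x)=\big(c_i^+(x)^3\big)_{i=1}^{m+s},\qquad q(x)=\nabla c(x)^{\mathrm T}r(x)=\tfrac14\nabla P(x).$$

The maps $P$ and $r$ are $C^2$, and $r^{\mathrm T}c=P$ and $\|r\|\le\nu^3$. For $\bar x\in X$ let

$$M(\bar x)=\Big\{\lim_{k\to\infty}t_kq(x^k):\ x^k\to\bar x,\ t_k\ge0\Big\}.$$

We use the following conditions. The first is assumed throughout this section.

(A1′) $X$ is nonempty and bounded.

(A2″) At every $\bar x\in X$:

- (a) for each $\delta>0$, we have $P\le\delta\|q\|$ on some neighborhood of $\bar x$;
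- (b) $M(\bar x)\subset K(\bar x)$.

(A3′) For the starting point $x^0\in X$, a $C^2$ map $B:\mathbb R^n\to\mathbb R^{n\times n}$ is given such that $B(x^0)=E$ and

$$B(x)(x^0-x)\notin\hat N_X(x)\quad\text{for all }x\in X\setminus\{x^0\}.$$

Part (a) is the generalized Łojasiewicz inequality of Ref. [15], written for $P$. Part (b) is the cone-continuity property of Ref. [16], restricted to the multipliers $t\,r(x)$. The full property requires $\lim_k\nabla c(x^k)^{\mathrm T}y^k\in K(\bar x)$ whenever $x^k\to\bar x$, $y^k\in Y(\bar x)$ and the limit exists. Condition (A3) implies (A3′) for every $x^0\in X$, with $B\equiv E$.

We call $\bar x\in X$ *admissible* if there is no sequence $x^k\to\bar x$ with $q(x^k)\neq0$ along which the angle between $q(x^k)$ and $x^k-\bar x$ tends to $\pi$.

We first record two consequences of Taylor's formula. Fix a ball with $X$ in its interior, and choose $L$ such that $\|c(x')-c(x)-\nabla c(x)(x'-x)\|\le L\|x'-x\|^2$ on this ball. If $x'\in X$, then $r(x)^{\mathrm T}c(x')\le0$. Hence, for $x$ in the ball,

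$$\langle q(x),x-x'\rangle\ge\nu(x)^4-L\nu(x)^3\|x-x'\|^2\qquad(x'\in X).\tag{3}$$

Next, let $w$ be in the ball, and suppose that $x\in X$, $y\in Y(x)$, $w-x=\nabla c(x)^{\mathrm T}y$ and $\|y\|\le\kappa\|w-x\|$. Since $y^{\mathrm T}c(x)=0$,

$$\|w-x\|^2=y^{\mathrm T}\nabla c(x)(w-x)\le\|y\|\big(\|c^+(w)\|+L\|w-x\|^2\big).$$

Therefore

$$\|w-x\|\le2\kappa\|c^+(w)\|\quad\text{provided that }\ 2\kappa L\|w-x\|\le1.\tag{4}$$

The next two lemmas relate our conditions to familiar ones. Their arguments are largely standard; in particular, (5) is the quartic version of an inequality in Ref. [17].

**Lemma 2.1** *Let $\bar x\in X$.*

1) *$K(\bar x)\subset\hat N_X(\bar x)\subset M(\bar x)$. Thus* (b) *means that the three cones coincide.*

2) *If* (2) *holds at $\bar x$, then* (a) *and* (b) *hold at $\bar x$, the point $\bar x$ is admissible, and near $\bar x$*

$$\|r\|\le\nu^3\le2\kappa\|q\|.\tag{5}$$

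3) *If the $g_i$ are convex and $h$ is affine, then* (a) *holds at $\bar x$, $M(\bar x)=\hat N_X(\bar x)$, and $\bar x$ is admissible.*

4) *Real analyticity of $c$ near $\bar x$ implies* (a). *Cone continuity at $\bar x$ implies* (b).

5) *If $\bar x\in\Omega$ and* (b) *holds at $\bar x$, then $\bar x$ is admissible.*

**Proof:** 1) For $y\in Y(\bar x)$, the function $y^{\mathrm T}c$ is nonpositive on $X$ and vanishes at $\bar x$. This gives the first inclusion.

Let $\xi\in\hat N_X(\bar x)$ and $w^k=\bar x+\xi/k$. A minimizer of $\frac12\|x-w^k\|^2+\frac j4P(x)$ satisfies $jq(x)=w^k-x$. The minimum is at most $\frac12\operatorname{dist}(w^k,X)^2$, so as $j\to\infty$ the minimizers have a cluster point $a^k$ that is a nearest point of $X$ to $w^k$. Choose $j_k$ and a corresponding minimizer $x^k$ with $\|x^k-a^k\|\le k^{-2}$.

From $\|w^k-a^k\|\le\|w^k-\bar x\|$ we get $a^k\to\bar x$ and

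$$k\|a^k-\bar x\|^2\le2\langle\xi,a^k-\bar x\rangle\le o(\|a^k-\bar x\|).$$

Thus $k(a^k-\bar x)\to0$, and $kj_kq(x^k)=\xi+k(\bar x-x^k)\to\xi$.

2) In (3), let $x'$ be a nearest point of $X$ to $x$. Near $\bar x$ we obtain $\kappa\nu\|q\|\ge\nu^4-L\kappa^2\nu^5\ge\nu^4/2$, which gives (5). Then $P\le2\kappa\nu\|q\|$, and (a) follows.

If $x^k\to\bar x$ and $t_kq(x^k)\to\xi$, then $t_kr(x^k)$ is bounded by (5). Any cluster point $y$ of this sequence lies in $Y(\bar x)$ and satisfies $\xi=\nabla c(\bar x)^{\mathrm T}y$. This proves (b). Finally, (3) and (5) give $\langle q(x),x-\bar x\rangle\ge-2\kappa L\|q(x)\|\|x-\bar x\|^2$, so $\bar x$ is admissible.

3) By convexity, (3) holds with $L=0$. Taking $x'=\bar x$ proves (a) and admissibility. Multiplying (3) at $x^k$ by $t_k$ and passing to the limit gives $\langle\xi,\bar x-x'\rangle\ge0$ for all $\xi\in M(\bar x)$ and $x'\in X$.

4) If (a) fails, then for some $\delta>0$ the point $\bar x$ lies in the closure of $\{P>\delta\|q\|\}$, a set that is semianalytic near $\bar x$. By the curve selection lemma (see Ref. [18]), this set contains a $C^1$ arc $\gamma:(0,1]\to\mathbb R^n$ of finite length with $\gamma(0^+)=\bar x$. Along it, $|(\log P\circ\gamma)'|\le4\|\gamma'\|/\delta$. Hence $\log P\circ\gamma$ is bounded, contrary to $P(\bar x)=0$.

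The second assertion holds because $t\,r(x)\in Y(\bar x)$ for $t\ge0$ and $x$ near $\bar x$.

5) Suppose that $x^k$ violates admissibility. We may assume that $(x^k-\bar x)/\|x^k-\bar x\|\to d$. Then $q(x^k)/\|q(x^k)\|\to-d$, so $-d\in K(\bar x)$, which is the range of $\nabla h(\bar x)^{\mathrm T}$. Hence $\nabla h(\bar x)d\ne0$, and $\nu(x^k)\ge\alpha\|x^k-\bar x\|$ for some $\alpha>0$ and all large $k$. Now (3) gives $\langle q(x^k),x^k-\bar x\rangle>0$ for large $k$, a contradiction. ∎

**Lemma 2.2** *If* (b) *holds on $X$, then the error bound holds on a relatively open dense subset of $X$. In particular, admissible points are dense in $X$, even when $\Omega=\varnothing$.*

**Proof:** Openness is clear. In a given nonempty relatively open subset of $X$, choose $\bar x$ at which the number of linearly independent subfamilies of $\{\nabla c_i\}$ is largest. Independence persists under small perturbations, so the same subfamilies are independent at all $x\in X$ near $\bar x$.

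By Carathéodory's theorem, each $\xi\in K(x)$ equals $\nabla c(x)^{\mathrm T}y$ for some $y\in Y(x)$ supported on such a subfamily. Hence $\|y\|\le\kappa\|\xi\|$, with one constant $\kappa$ for all $x\in X$ near $\bar x$. For $w$ near $\bar x$, let $x$ be a nearest point of $X$ to $w$. Then $w-x\in\hat N_X(x)=K(x)$, and (4) gives the error bound at $\bar x$. ∎

We now construct the homotopy. We may assume that $P(x)\to\infty$ as $\|x\|\to\infty$. If necessary, append the constraint $\|x\|^2\le R^2$, where $\|x\|<R$ on $X$. It is inactive near $X$, so it affects none of the conditions above.

Fix $x^0\in X$, $\lambda\in\Lambda^{++}$ and a $C^2$ matrix function $B$ with $B(x^0)=E$. Put $\varphi=\lambda^{\mathrm T}f$. For a function $\psi$ and $\sigma>0$, let $D_\sigma\psi(x)$ be the vector with components $(\psi(x+\sigma e_j)-\psi(x))/\sigma$, where the $e_j$ are the coordinate vectors. Set

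$$G(x,\sigma)=D_\sigma\varphi(x)+\frac1\sigma\sum_i r_i(x)D_\sigma c_i(x).$$

The unknown is $\omega=(z,\sigma)\in\mathbb R^n\times\mathbb R_{++}$, with initial value $\omega^0=(z^0,\sigma^0)$. We use the abbreviations

$$x=x^0+(1-\mu)z,\qquad y=r(x)/\sigma,\qquad b=\sigma^0(1+\|z^0\|^2),$$

and define

$$H(\omega,\omega^0,\mu)=\begin{bmatrix}G(x,\sigma)-\mu G(x^0,\sigma)+\mu\big(B(x)z-z^0\big)\\[4pt](1+\|z\|^2)\big(\sigma+P(x)/\sigma\big)-\mu b\end{bmatrix}.\tag{6}$$

Let $H_{\omega^0}^{-1}(0)$ be its zero set in $\mathcal D=\mathbb R^n\times\mathbb R_{++}\times(0,1]$.

The second row of (6) is the main device. It forces $x$ toward $X$ whenever $\sigma\to0$ or $\|z\|\to\infty$, so assumptions are needed only near $X$. A variable penalty parameter also occurs in the exact penalty function of Ref. [19], and cubes are used for smoothness in Ref. [5]. The difference quotients make $H$ a $C^2$ map, as Sard's theorem requires. For $C^3$ data they may be replaced by gradients, with the same proofs.

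**Theorem 2.3** (*Existence*) *For almost all $\omega^0\in\mathbb R^n\times\mathbb R_{++}$, the component $\Gamma_{\omega^0}$ of $H_{\omega^0}^{-1}(0)$ containing $(\omega^0,1)$ is a $C^2$ curve diffeomorphic to $[0,\infty)$. It starts from $(\omega^0,1)$ and eventually stays outside each compact subset of $\mathcal D$.*

**Proof:** The parametrized Sard theorem (Ref. [4]) says the following. If $0$ is a regular value of a $C^2$ map $F:V\times U\to\mathbb R^l$, where $V\subset\mathbb R^k$ and $U\subset\mathbb R^{l+1}$ are open, then $0$ is a regular value of $F(a,\cdot)$ for almost all $a\in V$. It applies for $0<\mu<1$, because

$$\frac{\partial H}{\partial(z^0,\sigma^0)}=-\mu\begin{bmatrix}E&0\\2\sigma^0(z^0)^{\mathrm T}&1+\|z^0\|^2\end{bmatrix}$$

is nonsingular.

At $\mu=1$ we have $x=x^0$ and $H=(z-z^0,\ (1+\|z\|^2)\sigma-b)$. The only zero of this map is $\omega^0$, and its Jacobian there is nonsingular. Thus, for almost all $\omega^0$, the zero set is a one-dimensional $C^2$ submanifold, closed in $\mathcal D$, with exactly one boundary point. The component of that point is therefore a half-line. Being closed in $\mathcal D$, it meets each compact subset of $\mathcal D$ in a compact set. ∎

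**Theorem 2.4** (*Boundedness*) *Suppose that* (A1′) *holds,* (a) *holds on $X$, $x^0$ is admissible, and*

$$B(x)(x^0-x)\notin M(x)\quad\text{for all }x\in X\setminus\{x^0\}.\tag{7}$$

*Then, for every $\omega^0$, the set $H_{\omega^0}^{-1}(0)$ is bounded, and its part with $\mu\ge\bar\mu$ is compact for each $\bar\mu>0$. There is a constant $C$ such that, on $H_{\omega^0}^{-1}(0)$,*

$$\nu(x)\le\sqrt{b\mu/2},\qquad\sum_i|y_ic_i(x)|\le b\mu,\qquad\|\nabla f(x)^{\mathrm T}\lambda+\nabla c(x)^{\mathrm T}y\|\le C\mu.\tag{8}$$

*For almost all $\omega^0$, we have $\mu\to0$ along $\Gamma_{\omega^0}$. The point $x$ then has limit points, and each of them, $x^*$, lies in $X$ and satisfies $-\nabla\varphi(x^*)\in M(x^*)$.*

**Proof:** 1) *Basic estimates.* Put $\varepsilon=\mu b/(1+\|z\|^2)$. The second row of (6) gives

$$0<\sigma\le\varepsilon\le b\mu,\qquad P(x)=\sigma(\varepsilon-\sigma)\le\varepsilon^2/4.\tag{9}$$

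Since $\sum_i|y_ic_i(x)|=P(x)/\sigma$, the first two estimates in (8) follow. Moreover, $x$ stays in the compact set $\{P\le b^2/4\}$.

On that set, for $\sigma\le b$, we have $\|D_\sigma\psi-\nabla\psi\|\le C_1\sigma$ for $\psi=\varphi$ and $\psi=c_i$. As $\|r(x)\|\le(b\mu/2)^{3/2}$,

$$\|G(x,\sigma)-\nabla\varphi(x)-q(x)/\sigma\|\le C_1\big(\sigma+\|r(x)\|_1\big)\le C_2\mu.$$

Also $G(x^0,\sigma)=D_\sigma\varphi(x^0)$ is bounded. The first row of (6) therefore yields

$$\|\nabla\varphi(x)+q(x)/\sigma+\mu B(x)z\|\le C_3\mu.\tag{10}$$

2) *The $z$-component is bounded.* Suppose that there are zeros $(z^k,\sigma_k,\mu_k)$ with $\|z^k\|\to\infty$. We may assume that $x^k\to x^*$. Since $\varepsilon_k\to0$, (9) shows that $x^*\in X$. Furthermore,

$$1-\mu_k=\|x^k-x^0\|/\|z^k\|\to0.$$

Multiplying (10) by $1-\mu_k$, we find

$$\frac{1-\mu_k}{\sigma_k}\,q(x^k)\to B(x^*)(x^0-x^*).$$

This limit belongs to $M(x^*)$, so $x^*=x^0$ by (7).

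Now divide (10) by $\|z^k\|$. Since $\mu_kB(x^k)\to E$,

$$\frac{q(x^k)}{\sigma_k\|z^k\|}+\frac{z^k}{\|z^k\|}\to0.$$

The only zero with $\mu=1$ is $(\omega^0,1)$. Hence, for large $k$, we have $\mu_k<1$, and $x^k-x^0$ is a positive multiple of $z^k$. Thus $q(x^k)\ne0$, and its angle with $x^k-x^0$ tends to $\pi$. This contradicts the admissibility of $x^0$.

So the zero set is bounded. Since $q(x)/\sigma=\nabla c(x)^{\mathrm T}y$, (10) gives the third estimate in (8). It also gives $\|q(x)\|\le C_4\sigma$ for some $C_4>0$.

3) *For $\mu\ge\bar\mu$, the $\sigma$-component stays away from zero.* Suppose that there are zeros with $\mu_k\ge\bar\mu$ and $\sigma_k\to0$. By 2), $\varepsilon_k\ge\bar\varepsilon$ for some $\bar\varepsilon>0$. By (9), we may assume that $x^k\to x^*\in X$, and $P(x^k)\ge\sigma_k\bar\varepsilon/2$ for large $k$. On the other hand, (a) at $x^*$ with $\delta=\bar\varepsilon/(4C_4)$ gives

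$$P(x^k)\le\delta\|q(x^k)\|\le\sigma_k\bar\varepsilon/4$$

for large $k$. This is a contradiction, and the compactness assertion follows.

4) *The limit.* By 3) and Theorem 2.3, $\mu\to0$ along $\Gamma_{\omega^0}$ for almost all $\omega^0$. Limit points of $x$ exist by boundedness. If $x^k\to x^*$ and $\mu_k\to0$, then (8) gives $x^*\in X$ and $q(x^k)/\sigma_k\to-\nabla\varphi(x^*)$. ∎

We can now state the main theorem.

**Theorem 2.5** (*Convergence of the method*) *Let $f$, $g$ and $h$ be $C^2$, and let* (A1′) *and* (A2″) *hold. Let $x^0\in X$ satisfy* (A3′) *and be admissible; admissibility is automatic if $x^0\in\Omega$ or if the error bound holds at $x^0$. Then, for every $\lambda\in\Lambda^{++}$ and almost all $\omega^0\in\mathbb R^n\times\mathbb R_{++}$, the following hold.*

1) *The zero set of* (6) *contains a bounded $C^2$ curve $\Gamma_{\omega^0}$ starting from $(\omega^0,1)$, along which $\mu\to0$ and* (8) *holds.*

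2) *The limit set of $x$ along this curve is nonempty and consists of KKT points of* (MOP) *with weight $\lambda$.*

3) *Suppose that the error bound holds at every point of $X$, which by itself implies* (A2″). *Then $y$ is also bounded on $\Gamma_{\omega^0}$, and every limit point $(x^*,y^*)$ of $(x,y)$ solves* (1). *Moreover,*

$$\|y^*\|\le\bar\kappa\,\|\nabla f(x^*)^{\mathrm T}\lambda\|,\tag{11}$$

*where $\bar\kappa$ depends only on $g$ and $h$.*

**Proof:** By Lemma 2.1, $M=\hat N_X=K$ on $X$. Hence (A3′) is the same as (7), and Theorems 2.3 and 2.4 give 1) and 2).

For 3), inequality (5) and the compactness of $X$ provide a constant $\bar\kappa$ and a neighborhood of $X$ on which $\|r\|\le\bar\kappa\|q\|$. By (8), $x$ lies in this neighborhood when $\mu$ is less than some $\bar\mu>0$. There

$$\|y\|\le\bar\kappa\|q(x)\|/\sigma\le\bar\kappa\big(\|\nabla\varphi(x)\|+C\mu\big).$$

The part of the curve with $\mu\ge\bar\mu$ is compact, so $y$ is bounded on the whole curve. If $x^*$ is a limit point of $x$, then $y\in Y(x^*)$ whenever $x$ is near $x^*$. Passing to the limit here and in (8) proves (1) and (11). ∎

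The next two results show where the constraint qualification cannot be weakened further. Their necessity parts test the constraints with specially chosen objectives, in the manner of Gould and Tolle (Ref. [20]).

**Theorem 2.6** (*Necessity of the error bound*) *Under* (A1′) *and* (A3), *the following are equivalent.*

(i) *The error bound holds at every point of $X$.*

(ii) *There is $\bar\kappa$ with the following property. For every $C^2$ objective $f$, every $\lambda\in\Lambda^{++}$, every $x^0\in X$ and almost all $\omega^0$, along the curve of* (6) *with $B\equiv E$ we have $\mu\to0$, the pair $(x,y)$ is bounded, and its limit points satisfy* (1) *and* (11).

(iii) *There is $\bar\kappa$ such that, for every $C^2$ objective $f$, system* (1) *has some solution satisfying* (11).

**Proof:** Theorem 2.5 shows that (i) implies (ii), and (ii) clearly implies (iii).

Assume (iii), and suppose that the error bound fails at $\bar x\in X$. Then there are points $w^k\to\bar x$ with $\operatorname{dist}(w^k,X)>k\|c^+(w^k)\|$. Apply (iii) with every $f_i$ equal to $\frac12\|x-w^k\|^2$, and rescale the solution so that $\sum_i\lambda_i=1$. We obtain $x^k\in X$ and $y^k\in Y(x^k)$ with

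$$w^k-x^k=\nabla c(x^k)^{\mathrm T}y^k,\qquad\|y^k\|\le\bar\kappa\|w^k-x^k\|.$$

Along a subsequence, $(x^k,y^k)\to(\hat x,\hat y)$ with $\hat y\in Y(\hat x)$. Thus $\bar x-\hat x\in K(\hat x)\subset\hat N_X(\hat x)$, and (A3) forces $\hat x=\bar x$. Hence $w^k-x^k\to0$, and (4) gives $\operatorname{dist}(w^k,X)\le2\bar\kappa\|c^+(w^k)\|$ for large $k$. This is a contradiction. ∎

**Theorem 2.7** (*Convex constraints*) *Let* (A1′) *hold, let the $g_i$ be convex, and let $h$ be affine. Take $B\equiv E$. For every $C^2$ objective $f$, every $\lambda\in\Lambda^{++}$, every $x^0\in X$ and almost all $\omega^0$, we have $\mu\to0$ along $\Gamma_{\omega^0}$. The limit set of $x$ is nonempty, and each of its points $x^*$ satisfies*

$$x^*\in X,\qquad-\nabla f(x^*)^{\mathrm T}\lambda\in\hat N_X(x^*).$$

*If Guignard's qualification holds on $X$, these are KKT points. If it fails somewhere, there is an objective for which* (MOP) *has no KKT point.*

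**Proof:** Since $X$ is convex, (A3) holds. By part 3) of Lemma 2.1, all assumptions of Theorem 2.4 are satisfied and $M=\hat N_X$. This proves everything except the last sentence.

Let $\xi\in\hat N_X(\bar x)\setminus K(\bar x)$, and take every $f_i$ equal to $\frac12\|x-\bar x-\xi\|^2$. A KKT point $x$ would satisfy $\bar x+\xi-x\in K(x)\subset\hat N_X(x)$. It would therefore be the projection of $\bar x+\xi$ onto $X$, which is $\bar x$. This gives $\xi\in K(\bar x)$, a contradiction. ∎

**Remark 2.8** The matrix $B$ allows (A3′) to include the quasinormal cone condition for inequality constraints (compare Ref. [9]), in the following form. Let $s=0$ and $x^0\in\Omega$, and let $\eta_i:\mathbb R^n\to\mathbb R^n$ be $C^2$ maps. Assume that, for every $x\in X$, the family $\{\nabla g_i(x),\eta_i(x):i\in I(x)\}$ is positively linearly independent. Assume also that, for $x\in X\setminus\{x^0\}$, the vector $x^0-x$ is not a nonnegative combination of the $\eta_i(x)$, $i\in I(x)$. Then MFCQ holds, so $\hat N_X=K$. Put

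$$w_i^k(x)=k\max\{1+kg_i(x),0\}^3,\qquad B_k(x)=E+\sum_i w_i^k(x)\frac{\eta_i(x)(x-x^0)^{\mathrm T}}{\|x-x^0\|^2}.$$

For large $k$, all $w_i^k$ vanish on a fixed neighborhood $W\subset\Omega$ of $x^0$, so $B_k$ is $C^2$ with $B_k=E$ on $W$.

We claim that $B_k$ satisfies (A3′) for large $k$. Otherwise, along a subsequence, there are points $x^k\in X\setminus W$ with $x^k\to x^*$, and $u^k\in Y(x^k)$, such that

$$x^0-x^k=\sum_{i\in I(x^*)}\big(w_i^k(x^k)\eta_i(x^k)+u_i^k\nabla g_i(x^k)\big).$$

Positive independence makes the coefficients bounded. Since $w_i^k(x^k)=k$ for $i\in I(x^k)$, eventually $I(x^k)=\varnothing$ and $u^k=0$. The limit then contradicts the assumption at $x^*\ne x^0$.

We finish with three examples in the plane.

**Example 2.9** Let $g=(-x_1,\ x_1-1,\ -x_2,\ x_2-x_1^2)$. Clipping $x_1$ to $[0,1]$ and then $x_2$ to $[0,x_1^2]$ shows that the error bound holds on $X$. For $x\in X$, the arc $(tx_1,t^2x_2)$, $0\le t\le1$, lies in $X$. Thus $-(x_1,2x_2)$ is tangent to $X$ at $x$, and so $-x\notin\hat N_X(x)$ for $x\neq0$. Theorem 2.5 applies with $x^0=0$ and $B\equiv E$.

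No $C^1$ description of this set satisfies MFCQ. Indeed, interior points of $X$ accumulate at $0$, so such a description could contain no equations. The tangent cone at $0$ would then have interior points, whereas it is a ray.

**Example 2.10** Let $g=(-x_2,\ x_2-1,\ x_1^2(x_1^2-x_2))$, so that $X=\{x_1^2\le x_2\le1\}$. The error bound fails at $0$, as the points $(t,0)$ show. Cone continuity fails at $(0,\frac12)$, where $K=\{0\}$ although $\nabla g_3$ is nonzero at arbitrarily close points.

Nevertheless (A2″) holds. Part (a) follows from analyticity. At points of $X$ with $x_1\ne0$, LICQ holds. Near $(0,x_2)$ with $x_2>0$, only $g_2$ can be violated, so the error bound holds. Near $0$,

$$q=(g_1^+)^3(0,-1)+(g_3^+)^3(4x_1^3-2x_1x_2,\ -x_1^2).$$

Here $|q_1|\le6|x_1||q_2|$. This is immediate for $x_2\ge-x_1^2$, and for $x_2<-x_1^2$ it follows from $g_3\le g_1$. Hence $M(0)\subset\{0\}\times(-\infty,0]=K(0)$. Since $X$ is convex, parts 1) and 2) of Theorem 2.5 apply to every $x^0\in\Omega$.

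**Example 2.11** For nonconvex constraint functions, (b) cannot be replaced by Abadie's qualification in Theorem 2.5. Describe the set of Example 2.10 by $g=(-x_2,\ x_2-1,\ x_1^4-x_2^2)$. LICQ holds except at $0$, where the tangent and linearized cones both equal $\{d_2\ge0\}$. Take $p=1$, $f=x_1+x_2$, $x^0=(\frac12,\frac13)$ and $B\equiv E$. The only KKT point is $(-\frac12,\frac14)$, which is interior to the quadrant $Q=\{x_1\le0\le x_2\}$.

Put $\ell(\xi)=\xi_1-\xi_2$, and take any $\omega^0$ with $\ell(z^0)>0$ and $b<\frac14$. At a zero of (6) with $x\in\partial Q$ we would have $\ell(z)\le-\frac16$. The first row would then give

$$\sum_iy_i\,\ell(D_\sigma g_i(x))\ge\mu/6.$$

If $x_1=0\le x_2$, the left side equals $-y_2\le0$. If $x_1\le0=x_2$, then by (9) it is at most

$$y_3(\sigma^3+\sigma)=\nu^3(1+\sigma^2)\le\mu(b/2)^{3/2}(1+b^2)<\mu/6.$$

So the path never enters $Q$ and cannot approach the KKT point. We do not know whether another explicit homotopy converges under (A1′), (A3) and Abadie's qualification alone.

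In summary, MFCQ implies the error bound, so all three parts of Theorem 2.5 apply to every problem covered by Theorem 1.1, from every feasible starting point. They also apply to problems with dependent equations, cusps or no strictly feasible point, whenever (A1′), (A3′) and the error bound hold. What is given up is exact feasibility of the path. By (8), its constraint violation never exceeds $\sqrt{b/2}$, which can be made as small as desired through the choice of $\omega^0$.
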